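\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\co}{\mathcal O}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{An Additive Approximation Scheme for the Least Squares
Symmetric Nonnegative Inverse Eigenvalue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of finding a symmetric nonnegative matrix whose spectrum
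is nearest to an arbitrary list $\la\in\R^n$. Up to an additive error
$\ep\|\la\|_2$, the global minimum of the Frobenius residual is shown to depend
only on $n$, the sum of the list, and its $K(\ep)$ entries of largest modulus.
We derive a deterministic algorithm that attains the global minimum within the
same error in $O(n\log n)+F(\ep)$ real arithmetic operations. It needs no
starting point and no assumption on the list. The constants $K(\ep)$ and
$F(\ep)$ do not depend on $n$, but our bounds for them are of tower type. The
reduction holds in the Schatten $p$-norm for $1<p<3$ and fails for $p\ge3$.
The main tool is a construction over fields of characteristic two that removes
the negative entries of a symmetric matrix with zero diagonal while nearly
preserving the distribution of its eigenvalues.
\end{abstract}

{\bf Keywords.} Symmetric nonnegative inverse eigenvalue problem, global
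minimum, approximation scheme, Schatten norm.

\vspace{2mm}
{\bf AMS subject classifications.} 15A18, 15A29, 15B48, 65F18, 68W25.

\section{Introduction}

A real matrix is called nonnegative if it has no negative entry. We call a list
of $n$ real numbers \emph{realizable} if it is the spectrum of a symmetric
nonnegative matrix of order $n$. The symmetric nonnegative inverse eigenvalue
problem (SNIEP) asks for the realizable lists and for matrices that realize
them; see the survey \cite{JMPP}. New obstructions are still being found in
order five \cite{JKS}, and the related problem for real spectra of general
nonnegative matrices is NP-hard \cite{BC}. The usual numerical formulation,
which goes back to Chu and Driessel \cite{CD}, is the following.

\medskip
{\bf Least squares SNIEP.} \emph{Given $\la\in\R^n$, minimize
$\|A-Q\diag(\la)Q^T\|_F$ over all symmetric nonnegative matrices $A$ and all
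orthogonal matrices $Q$ of order $n$.}
\medskip

Two kinds of methods are in use. Iterative methods include gradient flows
\cite{CD}, alternating projections \cite{Orsi}, and the Riemannian inexact
Newton dogleg method of Zhao, Yao, Bai and Jin \cite{ZYBJ}, which is our
starting point. That method writes $A$ as an entrywise square $S\odot S$ and
solves random problems of order $5000$ in a few steps. Its accumulation points
are stationary, and it converges quadratically to a solution if the
differential is surjective at one of them. Stationarity alone does not control
the residual: every pair $(S,Q)$ with $S=0$ is stationary and has residual
$\|\la\|_2$.

Constructive methods, on the other hand, apply to special lists. Ellard and
\v Smigoc \cite{ES} showed that the classical criteria, among them those of
Suleimanova, Fiedler, Soules and Soto, are contained in a single family.
Example \ref{ex:C} below gives realizable lists $\la$ whose distance from this
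whole family exceeds $\|\la\|_2/6$. We know of no earlier algorithm that runs
in time polynomial in $n$ and, for each fixed $\ep>0$, reaches the residual
$\ep\|\la\|_2$ on every realizable list.

In this paper we give such an algorithm, and we do not assume realizability.
Let $d(\la)$ be the minimum in the least squares SNIEP, and order the list by
decreasing modulus. We prove that for every $\ep>0$ there are $K$ and $n_0$
such that, for all $n\ge n_0$ and $\la\in\R^n$,
\begin{equation}\label{eq:intro}
\left|\,d(\la)-\sqrt{d(\la^*)^2+\frac1n\min\Big\{0,\sum_i\la_i\Big\}^2}\,\right|
\le\ep\|\la\|_2,\qquad \la^*=(\la_1,\dots,\la_K,0,\dots,0)\in\R^{n_0}
\end{equation}
(Theorem \ref{thm:main}). At this accuracy, therefore, a large SNIEP consists
of the trace condition and one SNIEP of bounded order. The proof is
constructive and yields a pair with residual at most $d(\la)+\ep\|\la\|_2$ in
$O(n\log n)+F(\ep)$ real arithmetic operations (Theorem \ref{thm:alg}). Our
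bounds for $K$, $n_0$ and $F$ are towers of exponentials of height
$O(\ep^{-2})$. Hence the algorithm settles the dependence on $n$ at fixed
accuracy, but it is not a practical solver, and it does not decide exact
realizability.

The lower bound for $d(\la)$ adapts the partition and pigeonhole argument of
the spectral regularity lemma \cite{Sz}, which is related to the work of Frieze
and Kannan \cite{FK}. The upper bound rests on a sign removal lemma. The
familiar double cover \cite{BL} turns a signed matrix $B$ into a nonnegative
one, but half of the resulting eigenvalues are those of the entrywise absolute
value of $B$. In Lemma \ref{lem:sign} the unwanted eigenvalues are negligible.
Its building blocks are the conics in characteristic two that underlie
Denniston's maximal arcs \cite{Den}, and its cube root scaling is that of
Alon's triangle-free graphs \cite{Alon}. Lists with appended zeros, such as
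$\la^*$, were studied by Johnson, Laffey and Loewy \cite{JLL}.

We use the following notation. The orthogonal group is $\co(n)$, the Kronecker
product is $\otimes$, and $0_N$ is a list of $N$ zeros. For a real number $a$,
put $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. These operations and $|\cdot|$
act entrywise on vectors and matrices. The symbol $\|\cdot\|_p$ denotes the
$\ell_p$-norm of a vector and the Schatten $p$-norm of a matrix, that is, the
$\ell_p$-norm of its singular values. Thus, for matrices,
$\|\cdot\|_2=\|\cdot\|_F$ and $\|\cdot\|_\infty$ is the spectral norm. We use
two standard facts \cite[Chapter IV]{Bh}: H\"older's inequality for Schatten
norms, and the pinching inequality, which says that replacing the off-diagonal
blocks of a partitioned matrix by zeros does not increase $\|\cdot\|_p$.

Section \ref{sec2} introduces the quantities to be compared. Section
\ref{sec3} proves the reduction for $1<p<3$. Section \ref{sec4} derives the
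algorithm and the limit problem for $p=2$. Section \ref{sec5} contains examples
on sharpness, and Section \ref{sec6} concludes.

\section{Reformulation}\label{sec2}

Let $\La=\diag(\la)$. Following \cite{ZYBJ}, put
\[
\Phi(S,Q)=S\odot S-Q\La Q^T,\qquad S=S^T\in\R^{n\times n},\quad Q\in\co(n).
\]
Fix $1\le p<\infty$, write $\|\cdot\|=\|\cdot\|_p$ and $\alpha=1-1/p$, and
define
\begin{equation}\label{eq:dt}
d(\la)=\min_{S,Q}\|\Phi(S,Q)\|,\qquad
t(\la)=n^{-\alpha}\Big(\sum_{i=1}^n\la_i\Big)_- .
\end{equation}
A \emph{pair for $\la$} consists of a symmetric nonnegative matrix $A$ and an
orthogonal matrix $Q$, both of order $n$. Its \emph{residual} is
$\|A-Q\La Q^T\|$. Thus $d(\la)$ is the least residual of a pair. It is attained
by compactness, and it vanishes exactly when $\la$ is realizable. For $p=2$,
the Hoffman--Wielandt inequality shows that $d(\la)$ is the Euclidean distance
from $\la$ to the realizable lists. The number $t(\la)$ is the distance from
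$\la$ to the lists with nonnegative sum.

The function $d$ does not depend on the order of the entries. Taking $A=0$,
keeping a pair fixed, and forming direct sums give, respectively,
\begin{equation}\label{eq:basic}
d(\la)\le\|\la\|,\qquad |d(\la)-d(\la')|\le\|\la-\la'\|,\qquad
d(x,y)^p\le d(x)^p+d(y)^p,
\end{equation}
where $(x,y)$ is the concatenated list. In particular, appending zeros does
not increase $d$. By H\"older's inequality, $t(\la)\le\|\la\|$ and
\begin{equation}\label{eq:trace}
|\tr E|\le m^\alpha\|E\|\qquad\text{for every matrix $E$ of order $m$.}
\end{equation}

For $p>1$, a few entries have little influence on $t$.

\begin{lemma}\label{lem:t}
If $x$ is obtained from $\la\in\R^n$ by deleting $j<n$ entries, then
$t(x)\le t(\la)+2(j/n)^\alpha\|\la\|$.
\end{lemma}

\begin{proof}
The deleted entries have a sum of modulus at most $j^\alpha\|\la\|$. Hence
$(1-j/n)^\alpha t(x)\le t(\la)+(j/n)^\alpha\|\la\|$. Now use
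$1-(1-j/n)^\alpha\le j/n\le(j/n)^\alpha$ and $t(x)\le\|\la\|$.
\end{proof}

\section{General problem in Schatten norms}\label{sec3}

In this section we bound $d(\la)$ from both sides in terms of $t(\la)$ and the
largest entries of $\la$.

\subsection{Problem statement}

Fix $1<p<3$ and $0<\eta<1$. Put $\ell=\lceil\eta^{-1/\alpha}\rceil$, and let
$q$ be the least power of two with
\begin{equation}\label{eq:q}
q\ge2^\ell,\qquad q^{-1/p}+\ell q^{1-3/p}\le\eta .
\end{equation}
Such a $q$ exists because $p<3$. Define
\begin{equation}\label{eq:N}
M=q^3,\qquad L=\ell M,\qquad
N(k)=\max\Big\{L,\ \big\lceil(1+2\sqrt{k/\eta})^k\big\rceil\Big\}.
\end{equation}

\begin{assumption}\label{ass}
The list $\la\in\R^n$ is ordered so that $|\la_1|\ge\dots\ge|\la_n|$, and the
integers $k,N$ satisfy $k\ge1$, $N\ge N(k)$ and $k+2N\le n$.
\end{assumption}

Under this assumption we put
\begin{equation}\label{eq:D}
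\begin{gathered}
h=(\la_1,\dots,\la_k,0_N),\qquad D=\big(d(h)^p+t(\la)^p\big)^{1/p},\\
\omega=\|(\la_{k+1},\dots,\la_{k+2N})\|,\qquad
\nu=\Big(\frac{k+2N}{n}\Big)^\alpha .
\end{gathered}
\end{equation}
We shall show that $d(\la)$ is close to $D$ when $\omega$, $\eta$ and $\nu$ are
small. The entries after position $k+2N$ may carry almost all of $\|\la\|$, so
they cannot be discarded.

\subsection{Realization of the small eigenvalues}

We begin with the sign removal lemma.

\begin{lemma}\label{lem:sign}
Let $B$ be a real symmetric matrix of any order $\ell$ with zero diagonal, and
let $q\ge2^\ell$ be any power of two. There are a symmetric nonnegative matrix
$A$ and an orthogonal matrix $R$, both of order $\ell q^3$, such that
\begin{equation}\label{eq:lift}
R^TAR=B\otimes P_1+q|B|\otimes P_0,
\end{equation}
where $P_1$ and $P_0$ are diagonal projections of ranks $q^3-q^2$ and $1$ with
$P_1P_0=0$. Consequently,
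\begin{equation}\label{eq:lifterr}
\|A-R(B\otimes I_{q^3})R^T\|\le\big(q^{-1/p}+\ell q^{1-3/p}\big)\,q^{3/p}\|B\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Tr:\F_q\to\F_2$ be the field trace and let $\chi(x)=(-1)^{\Tr x}$. For
$a,b,c\in\F_q$ with $c\ne0$, define a real function on $\F_q^3$ by
\[
f_{a,b,c}(u,v,w)=
\begin{cases}
\chi\Big(\dfrac{ab}{c}+\dfrac{cuv}{w^2}+\dfrac{au+bv}{w}\Big),&w\ne0,\\[2mm]
q,&u=v=w=0,\\
0,&\text{otherwise}.
\end{cases}
\]
We first show that its Fourier transform is nonnegative. Summing over $u$ gives
\[
\sum_{u,v}\chi(cuv+a'u+b'v)=q\,\chi(a'b'/c),\qquad a',b'\in\F_q .
\]
For $w\ne0$, the substitution $(u,v)\to(wu,wv)$ therefore yields
\begin{align*}
\sum_{u,v}f_{a,b,c}(u,v,w)\chi(xu+yv)
&=q\,\chi\Big(\frac{ab+(a+wx)(b+wy)}{c}\Big)\\
&=q\,\chi\Big(\frac{w(ay+bx)+w^2xy}{c}\Big).
\end{align*}
The formula also holds for $w=0$, where both sides equal $q$. Since
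$w\mapsto w^2$ is additive, the last expression is $q$ times an additive
character of $w$. If we multiply it by $\chi(zw)$ and sum over $w$, the result
is $0$ or $q^2$.

Let $H=q^{-3/2}(\chi(\xi\cdot\zeta))_{\xi,\zeta\in\F_q^3}$. This matrix is
symmetric and orthogonal. By the computation above, every entry of the
symmetric matrix $H\diag(f_{a,b,c})H$ is $0$ or $1/q$.

Next we match the signs of $B$. Choose $b_1,\dots,b_\ell\in\F_q$ linearly
independent over $\F_2$, and put $c_i=1/b_i$. For each $j$, the elements
$b_jb_1,\dots,b_jb_\ell$ are linearly independent as well. Since the trace form
is nondegenerate, there is $a_j\in\F_q$ such that, for all $i$,
\[
\Tr(a_jb_jb_i)=1\quad\Longleftrightarrow\quad i<j\ \text{ and }\ B_{ij}<0 .
\]
For $i\ne j$, let $f_{ij}=f_{a,b,c}$ with $a=a_i+a_j$, $b=b_i+b_j$ and
$c=c_i+c_j\ne0$. Then $b/c=b_ib_j$. Thus $\chi(ab/c)=\chi((a_i+a_j)b_ib_j)$,
which equals $-1$ exactly when $B_{ij}<0$. Define
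\[
\varphi_i(u,v,w)=\chi\Big(\frac{c_iuv}{w^2}+\frac{a_iu+b_iv}{w}\Big)
\quad(w\ne0),\qquad \varphi_i(u,v,0)=1 .
\]
On the set $w\ne0$ we have $f_{ij}=\chi(ab/c)\varphi_i\varphi_j$.

Let $A$ have zero diagonal blocks and off-diagonal blocks
$|B_{ij}|\,H\diag(f_{ij})H$. It is symmetric and nonnegative. Let $R$ be block
diagonal with the orthogonal blocks $H\diag(\varphi_i)$. For $i\ne j$, the
$(i,j)$ block of $R^TAR$ is $|B_{ij}|\diag(\varphi_if_{ij}\varphi_j)$. Its
diagonal entry at $(u,v,w)$ is $B_{ij}$ if $w\ne0$, is $q|B_{ij}|$ at the
origin, and is zero elsewhere. This proves \eqref{eq:lift}.

Finally, $\big\||B|\big\|\le\big\||B|\big\|_1\le\sqrt\ell\,\|B\|_F\le\ell\|B\|$.
Hence
\[
\|R^TAR-B\otimes I\|\le\|B\otimes(I-P_1)\|+q\big\||B|\big\|
\le(q^{2/p}+\ell q)\|B\|,
\]
which is \eqref{eq:lifterr}.
\end{proof}

We return to the parameters \eqref{eq:q} and \eqref{eq:N}. The next lemma shows
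that, for a list with small entries, almost all of the residual is accounted
for by the trace.

\begin{lemma}\label{lem:tail}
Let $x\in\R^{gL}$, where $g\ge1$ is an integer. There is a pair $(A,Q)$ for $x$
with residual at most
\[
t(x)+4\eta\|x\|+2M^{1/p}\|x\|_\infty .
\]
The matrix $A$ is block diagonal with blocks of order $L$, and so is $Q$ after
a permutation of its columns.
\end{lemma}

\begin{proof}
Sort $x$ in decreasing order and cut it into $g\ell$ consecutive runs of length
$M$. Let $y_1\ge\dots\ge y_{g\ell}$ be the means of the runs, and let
$\tilde x$ be obtained by replacing each entry of $x$ by the mean of its run.
Then $\tilde x$ has the same sum as $x$, and
$M^{1/p}\|y\|=\|\tilde x\|\le\|x\|$. The differences between the first and last
entries of the runs add up to at most $2\|x\|_\infty$. Therefore
\begin{equation}\label{eq:round}
\|x-\tilde x\|\le2M^{1/p}\|x\|_\infty .
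\end{equation}

Deal $y$ into the $g$ groups
$y^{(j)}=(y_j,y_{j+g},\dots,y_{j+(\ell-1)g})$, $1\le j\le g$. Let $\mu_j$ be the
mean of $y^{(j)}$ and let $s_j=\|y^{(j)}\|_\infty$. For $j<j'$, the
inequalities $y_{j+(i+1)g}\le y_{j'+ig}$ give
\[
0\le\ell(\mu_j-\mu_{j'})\le y_j-y_{j'+(\ell-1)g}\le s_j+s_{j'} .
\]
Hence $\ell|\mu_j-\bar\mu|\le s_j+\bar s$, where a bar denotes the average over
$j$. It follows that $(\sum_j|\mu_j-\bar\mu|^p)^{1/p}\le2\|y\|/\ell$. Since
$t(x)=(gL)^{1/p}\bar\mu_-$, we obtain
\begin{equation}\label{eq:means}
\Big(L\sum_j(\mu_j)_-^p\Big)^{1/p}\le t(x)+2\ell^{-\alpha}M^{1/p}\|y\|
\le t(x)+2\eta\|x\|.
\end{equation}

The matrix $\diag(y^{(j)})-\mu_jI$ has trace zero, so there is
$G_j\in\co(\ell)$ such that
\[
B_j=G_j\big(\diag(y^{(j)})-\mu_jI\big)G_j^T
\]
has zero diagonal. Indeed, a nonzero diagonal with sum zero has two entries of
opposite signs. A rotation in their plane, found from a quadratic equation,
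makes one of them zero and leaves the other $\ell-2$ diagonal entries
unchanged. At most $\ell-1$ rotations are needed; compare \cite{CL}. Note that
$\|B_j\|\le2\|y^{(j)}\|$.

Let $A_j$ and $R_j$ be given by Lemma \ref{lem:sign} for $B_j$, and put
$Q_j=R_j(G_j\otimes I_M)$. Then
\[
A_j+(\mu_j)_+I-Q_j\big(\diag(y^{(j)})\otimes I_M\big)Q_j^T
=\big(A_j-R_j(B_j\otimes I_M)R_j^T\big)+(\mu_j)_-I .
\]
By \eqref{eq:q} and \eqref{eq:lifterr}, the first term on the right has norm at
most $2\eta M^{1/p}\|y^{(j)}\|$. Take $A=\bigoplus_j(A_j+(\mu_j)_+I)$, and take
$Q=\bigoplus_jQ_j$ with its columns permuted to match the order of $\tilde x$.
By \eqref{eq:means}, the residual for $\tilde x$ is at most $t(x)+4\eta\|x\|$.
Now apply \eqref{eq:round}.
\end{proof}

\subsection{Error analysis}

We first extend a pair for $h$ to a pair for $\la$.

\begin{lemma}\label{lem:upper}
Suppose that Assumption \ref{ass} holds, and let $(A_0,Q_0)$ be a pair for $h$
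with residual $r_0$. Then there is a pair $(A,Q)$ for $\la$ with residual at
most
\[
\big(r_0^p+t(\la)^p\big)^{1/p}+3\omega+(4\eta+2\nu)\|\la\|,
\]
in which $A$ is the direct sum of $A_0$, a zero matrix, and blocks of order
$L$.
\end{lemma}

\begin{proof}
Since $N\ge L$, there is $j$ with $N\le j<2N$ such that $L$ divides $n-k-j$.
Put $x=(\la_{k+j+1},\dots,\la_n)$. Then
\[
M^{1/p}\|x\|_\infty\le N^{1/p}|\la_{k+N}|\le\omega,
\]
and Lemma \ref{lem:t} gives $t(x)\le t(\la)+2\nu\|\la\|$. Thus Lemma
\ref{lem:tail} provides a pair for $x$ with residual
$r_1\le t(\la)+2\omega+(4\eta+2\nu)\|\la\|$.

Form the direct sum of $(A_0,Q_0)$, the pair $(0,I)$ of order $j-N$, and the
pair for $x$. Its residual for the list $(h,0_{j-N},x)$ is
$(r_0^p+r_1^p)^{1/p}$, and this list is within $\omega$ of $\la$. The triangle
inequality completes the proof.
\end{proof}

For the opposite inequality, we compress an optimal pair in a way that
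preserves nonnegativity.

\begin{lemma}\label{lem:lower}
Under Assumption \ref{ass}, $D\le d(\la)+\omega+(2\eta+\nu)\|\la\|$.
\end{lemma}

\begin{proof}
Let $(A,Q)$ be an optimal pair for $\la$ and put $E=A-Q\La Q^T$. Then
$\|E\|=d(\la)\le\|\la\|$. Let $U$ consist of the first $k$ columns of $Q$, let
$\La_k=\diag(\la_1,\dots,\la_k)$, and write
\[
Q\La Q^T=U\La_kU^T+T .
\]

Put $\theta=\sqrt{\eta/k}$. By the usual volume bound, the unit sphere of
$\R^k$ has a Euclidean $\theta$-net with at most $(1+2/\theta)^k\le N$ points.
Assign each nonzero row $u_i$ of $U$ to a net point $z_i$ within $\theta$ of
$u_i/\|u_i\|_2$. This divides the nonzero rows into $m\le N$ nonempty classes.
For each class, form the vector with entries $\|u_i\|_2$ on the class and zero
elsewhere, and normalize it. These vectors are the columns of a nonnegative
$n\times m$ matrix $V$ with $V^TV=I_m$.

Let $U'$ be obtained from $U$ by replacing each nonzero row $u_i$ by
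$\|u_i\|_2z_i$. Its columns lie in the range of $V$. Therefore
\[
\|(I-VV^T)U\|_\infty\le\|U-U'\|_F\le\theta\sqrt k=\sqrt\eta .
\]
For $Z=V^TU$, the eigenvalues of $Z^TZ=I_k-U^T(I-VV^T)U$ thus lie in
$[1-\eta,1]$. In particular $m\ge k$, and the polar factor $Z_0$ of $Z$ has
orthonormal columns and satisfies $\|Z-Z_0\|_\infty\le\eta$. Hence
\[
\|Z\La_kZ^T-Z_0\La_kZ_0^T\|\le2\eta\|\la\| .
\]
For $i\le m$, the $i$th singular value of $V^TTV$ is at most that of $T$, which
is $|\la_{k+i}|$. Hence $\|V^TTV\|\le\omega$.

The matrix $V^TAV$ is symmetric and nonnegative, and $Z_0\La_kZ_0^T$ has
spectrum $(\la_1,\dots,\la_k,0_{m-k})$. Since appending zeros does not increase
$d$,
\begin{equation}\label{eq:l1}
d(h)\le\|V^TAV-Z_0\La_kZ_0^T\|\le\|V^TEV\|+\omega+2\eta\|\la\| .
\end{equation}

Complete $V$ to an orthogonal matrix $[V\ W]$. Since $\tr A\ge0$, inequality
\eqref{eq:trace} gives
\[
-\sum_i\la_i\le\tr E=\tr(V^TEV)+\tr(W^TEW)\le N^\alpha\|\la\|+n^\alpha\|W^TEW\|,
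\]
and so
\begin{equation}\label{eq:l2}
t(\la)\le\|W^TEW\|+\nu\|\la\| .
\end{equation}
By the pinching inequality, $\|V^TEV\|^p+\|W^TEW\|^p\le d(\la)^p$. The result
follows from \eqref{eq:l1}, \eqref{eq:l2} and the triangle inequality in
$\R^2$.
\end{proof}

Lemma \ref{lem:upper} with $r_0=d(h)$ and Lemma \ref{lem:lower} give the
following two-sided estimate.

\begin{theorem}\label{thm:two}
Let $1<p<3$ and $0<\eta<1$, and suppose that Assumption \ref{ass} holds. With
the notation \eqref{eq:D},
\[
D-\omega-(2\eta+\nu)\|\la\|\ \le\ d(\la)\ \le\ D+3\omega+(4\eta+2\nu)\|\la\| .
\]
\end{theorem}

It remains to choose $k$. Define
\begin{equation}\label{eq:K}
k_1=1,\quad k_{i+1}=k_i+2N(k_i),\quad J=\lceil\eta^{-p}\rceil,\quad
K=k_{J+1},\quad n_0=\lceil K\eta^{-1/\alpha}\rceil .
\end{equation}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $1<p<3$ and $0<\ep<1$. Define $K$ and $n_0$ by \eqref{eq:K} with
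$\eta=\ep/19$, so that they depend only on $p$ and $\ep$. Let $\la\in\R^n$ be
any list, ordered so that $|\la_1|\ge\dots\ge|\la_n|$.
\begin{enumerate}
\item[\rm(a)] If $n\ge n_0$ and $\la^*=(\la_1,\dots,\la_K,0_{n_0-K})$, then
\[
\Big|\,d(\la)-\big(d(\la^*)^p+t(\la)^p\big)^{1/p}\Big|\le\ep\|\la\| .
\]
\item[\rm(b)] For every $n$, there is a pair $(A,Q)$ for $\la$ with residual at
most $d(\la)+\ep\|\la\|$ in which $A$ is block diagonal with blocks of order at
most $n_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is trivial for $n<n_0$, so let $n\ge n_0$. The $J$ index intervals
$(k_i,k_{i+1}]$, $1\le i\le J$, are disjoint. On one of them, the entries of
$\la$ have norm at most $J^{-1/p}\|\la\|\le\eta\|\la\|$. For this $i$, take
$k=k_i$ and $N=N(k_i)$. Then Assumption \ref{ass} holds,
$\omega\le\eta\|\la\|$, and $\nu\le(K/n_0)^\alpha\le\eta$. Theorem
\ref{thm:two} gives
\begin{equation}\label{eq:49}
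D-4\eta\|\la\|\le d(\la)\le D+9\eta\|\la\| .
\end{equation}
The pair of Lemma \ref{lem:upper} with $r_0=d(h)$ has residual at most
$D+9\eta\|\la\|\le d(\la)+13\eta\|\la\|$, and its blocks have order at most
$K\le n_0$. This proves (b).

Now apply Theorem \ref{thm:two} to $\la^*$ with the same $k$ and $N$. The list
$h$ and the number $\omega$ are unchanged, $\|\la^*\|\le\|\la\|$, and again
$\nu\le\eta$. Moreover, $t(\la^*)\le(K/n_0)^\alpha\|\la\|\le\eta\|\la\|$. Hence
$|d(\la^*)-d(h)|\le10\eta\|\la\|$. Together with \eqref{eq:49}, this proves
(a).
\end{proof}

\begin{remark}
By (b), for $1<p<3$ every symmetric nonnegative matrix $C$ is orthogonally
similar, up to an error $\ep\|C\|_p$, to a direct sum of symmetric nonnegative
matrices whose orders are bounded in terms of $p$ and $\ep$. By \eqref{eq:N}
and \eqref{eq:K}, for fixed $p$ the bound $n_0$ is at most a tower of twos of
height $O(\ep^{-p})$.
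\end{remark}

\section{Application to the least squares SNIEP}\label{sec4}

In this section $p=2$, so that $d(\la)=\min\|\Phi(S,Q)\|_F$. We turn the
preceding proofs into an algorithm and then identify the limit of the problem
as $n\to\infty$.

\subsection{Approximation scheme}

For fixed $Q$, the best choice of $S\odot S$ is $(Q\La Q^T)_+$, and the
residual is then $\|(Q\La Q^T)_-\|_F$. It is therefore enough to construct $Q$.

Problems of bounded order $s$ are handled by a finite search. Every matrix in
$\co(s)$ is a product of $s(s-1)/2$ plane rotations, in a fixed sequence of
planes, and a diagonal sign matrix. Restrict the angles to a finite grid of
mesh at most $\eta/s^2$ with rational sines and cosines. The resulting finite
set $\mathcal Q_s\subset\co(s)$ contains a matrix within $\eta/2$, in the
spectral norm, of any given orthogonal matrix. Consequently,
\begin{equation}\label{eq:net}
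\min_{Q\in\mathcal Q_s}\|(Q\diag(z)Q^T)_-\|_F\le d(z)+\eta\|z\|_2,
\qquad z\in\R^s .
\end{equation}

\begin{algorithm}[Approximation scheme for the least squares SNIEP]\label{alg}
\leavevmode
\begin{description}
\item[\rm Step 0.] Given $\la\in\R^n$ and a rational $\ep\in(0,1)$, set
$\eta=\ep/19$ and compute the parameters \eqref{eq:q}, \eqref{eq:N} and
\eqref{eq:K}. Order $\la$ by decreasing modulus.
\item[\rm Step 1.] If $n<n_0$, let $Q$ attain the minimum in \eqref{eq:net} for
$z=\la$, and go to Step 5.
\item[\rm Step 2.] Find the least $i\le J$ with
$\|(\la_{k_i+1},\dots,\la_{k_{i+1}})\|_2\le\eta\|\la\|_2$. Set $k=k_i$,
$N=N(k)$ and $h=(\la_1,\dots,\la_k,0_N)$.
\item[\rm Step 3.] Let $Q_0$ attain the minimum in \eqref{eq:net} for $z=h$.
\item[\rm Step 4.] Extend $Q_0$ to $Q\in\co(n)$ as in the proofs of Lemmas
\ref{lem:tail} and \ref{lem:upper}.
\item[\rm Step 5.] Return $Q$ and the entrywise square root $S$ of
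$(Q\La Q^T)_+$, both stored as sparse matrices.
\end{description}
\end{algorithm}

We count real arithmetic operations, comparisons and square roots at unit cost.

\begin{theorem}\label{thm:alg}
For every $\la\in\R^n$ and every rational $\ep\in(0,1)$, Algorithm \ref{alg}
returns a symmetric matrix $S$ and an orthogonal matrix $Q$ with
\[
\|\Phi(S,Q)\|_F\le\min_{S',Q'}\|\Phi(S',Q')\|_F+\ep\|\la\|_2 .
\]
It uses $O(n\log n)+F(\ep)$ operations, where the implied constant is absolute
and $F(\ep)$ is at most a tower of twos of height $O(\ep^{-2})$.
\end{theorem}

\begin{proof}
For $n<n_0$ the error bound follows from \eqref{eq:net}. Let $n\ge n_0$. As in
the proof of Theorem \ref{thm:main}, the index in Step 2 exists, $\nu\le\eta$,
and \eqref{eq:49} holds. Step 3 gives a pair for $h$ with residual
$r_0\le d(h)+\eta\|\la\|_2$. By Lemma \ref{lem:upper}, the matrix $Q$ belongs
to a pair for $\la$ with residual at most
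\[
D+10\eta\|\la\|_2\le d(\la)+14\eta\|\la\|_2 .
\]
Step 5 chooses the best nonnegative matrix for this $Q$.

Sorting costs $O(n\log n)$. The searches involve orders at most $n_0$. Their
cost, the cost of the first block and the cost of tabulating $\F_q$ are bounded
by an elementary function of $n_0$. There are at most $n/L$ blocks of order
$L$, and each is formed and multiplied out in $O(L^3)$ operations. Finally,
$L^2n\le n\log_2n+L^22^{L^2}$.
\end{proof}

We add three comments on Algorithm \ref{alg}.
\begin{itemize}
\item If $\la$ is realizable, the suitably ordered eigenvalues of $S\odot S$
are within Euclidean distance $\ep\|\la\|_2$ of $\la$. If the returned residual
exceeds $\ep\|\la\|_2$, then $\la$ is not realizable.
\item The dogleg method of \cite{ZYBJ} never increases the residual. If it is
started from $(S,Q)$, all its iterates satisfy the bound of Theorem
\ref{thm:alg}, whether or not the differential is surjective.
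\item The tower arises only from the worst case of Step 2. Theorem
\ref{thm:two} applies with any admissible $k$. For example, if $k=1$ and
$\la_1\ge0$, then $d(h)=0$ and no search is needed.
\end{itemize}

\subsection{Limit problem}

For a real sequence $\mu\in\ell_2$, define
\[
e(\mu)=\inf\Big\|\Big(\sum_i\mu_if_i(x)f_i(y)\Big)_-\Big\|_{L^2([0,1]^2)},
\]
where $(f_i)$ runs over the real orthonormal sequences in $L^2[0,1]$. This is
the least squares SNIEP for integral kernels. The next theorem shows that the
part of the norm of a list that is lost in an entrywise limit affects the
residual only through the trace.

\begin{theorem}\label{thm:limit}
Let $\la^{(n)}\in\R^n$ be ordered by decreasing modulus, with
$\|\la^{(n)}\|_2\le1$. Suppose that $\la^{(n)}_i\to\mu_i$ for each $i$ and that
$t(\la^{(n)})\to\tau$. Then $d(\la^{(n)})^2\to e(\mu)^2+\tau^2$.
\end{theorem}

\begin{proof}
Put $\delta_k=(\sum_{i>k}\mu_i^2)^{1/2}$. Fix $\eta$, $k$ and $N\ge N(k)$, and
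let $n\to\infty$ in Theorem \ref{thm:two}. Every limit point of $d(\la^{(n)})$
is within $3\delta_k+4\eta$ of
\[
\big(d(\mu_1,\dots,\mu_k,0_N)^2+\tau^2\big)^{1/2}.
\]
Here $d(\mu_1,\dots,\mu_k,0_N)$ is the infimum that defines
$e(\mu_1,\dots,\mu_k,0,\dots)$, with $f_1,\dots,f_k$ restricted to be constant
on $k+N$ equal subintervals. As $N$ varies, such orthonormal $k$-tuples are
dense among all orthonormal $k$-tuples. Hence $d(\mu_1,\dots,\mu_k,0_N)$
decreases to $e(\mu_1,\dots,\mu_k,0,\dots)$ as $N\to\infty$, and this limit is
within $\delta_k$ of $e(\mu)$. Now let $k\to\infty$ and $\eta\to0$.
\end{proof}

\section{Examples}\label{sec5}

The constants in Algorithm \ref{alg} are too large for numerical tests, so we
give two exact examples. The first shows that the range of $p$ in Theorem
\ref{thm:main}(a) cannot be enlarged, and that $K$ must grow as $\ep\to0$.

\begin{example}\label{ex:p}
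Consider the two lists of length $3m$
\[
\la=(\underbrace{-2,\dots,-2}_{m},\underbrace{1,\dots,1}_{2m}),\qquad
\la'=(\underbrace{-2,\dots,-2}_{m},\underbrace{2,\dots,2}_{m},0_m).
\]
Both are ordered by decreasing modulus, have sum zero, and have norm at most
$2(3m)^{1/p}$. Their first $m$ entries agree. The list $\la'$ is realized by a
direct sum of matrices of order two, so $d(\la')=0$.

Let $(A,Q)$ be a pair for $\la$. Put $X=Q\La Q^T$ and $E=A-X$, and write
$\|E\|_3=s(3m)^{1/3}$. We have $\tr A^3\ge0$, $\tr X^3=-6m$ and
$\|X\|_3\le2(3m)^{1/3}$. By H\"older's inequality,
\[
6m\le\tr(X+E)^3-\tr X^3\le\big((2+s)^3-8\big)3m,
\]
so $s\ge10^{1/3}-2>1/7$. Comparing Schatten norms gives
$d(\la)\ge\frac17(3m)^{\min\{1/3,\,1/p\}}$.

Now take any estimate of $d$ that uses only the length, the sum and the first
$m$ entries. It has the same value on both lists. On one of them, its error
divided by the norm of the list is therefore at least
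\[
\tfrac1{28}(3m)^{\min\{1/3-1/p,\,0\}} .
\]
For $3\le p<\infty$ this equals $1/28$ for every $m$, so no reduction to the
trace and boundedly many leading entries exists. For $p=2$ the argument is
unaffected by appending zeros to both lists, and it shows that
\eqref{eq:intro} requires $K\ge(28\ep)^{-6}/3$. For $p=1$, the formula in
Theorem \ref{thm:main}(a) fails for $\la=(-1,0,\dots,0)$, because
$d(\la)=d(\la^*)=t(\la)=1$.
\end{example}

The second example shows that the classical constructions cannot replace Lemma
\ref{lem:sign}.

\begin{example}\label{ex:C}
A list is \emph{C-realizable} if it arises from copies of the list $(0)$ by
repeating three operations: taking a union, increasing the Perron root $\rho$,
and replacing $\rho$ and another entry $a$ by $\rho+s$ and $a\pm s$, where
$s\ge0$. By \cite{ES}, this family coincides with those of Soules and Soto and
contains the lists covered by the criteria of Suleimanova, Kellogg, Fiedler and
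Borobia.

Every C-realizable list $\mu$ satisfies $\sum_i\mu_i|\mu_i|\ge0$, that is,
$\|\mu_+\|_2\ge\|\mu_-\|_2$. Indeed, the sum is additive under unions and
increases with $\rho$. Along the third operation its derivative is
$2(\rho+s)\pm2|a\pm s|$, which is nonnegative because $|a|\le\rho$.

Apply Lemma \ref{lem:sign} to the matrix $B$ of order three with zero diagonal
and all other entries equal to $-1$. The spectra of $B$ and $|B|$ are
$(-2,1,1)$ and $(2,-1,-1)$. For each power of two $q\ge8$, we obtain a
realizable list $\la$ that consists of $(2q,-q,-q)$, of $q^3-q^2$ copies of
$(-2,1,1)$, and of $3(q^2-1)$ zeros. The function
$\mu\mapsto\|\mu_-\|_2-\|\mu_+\|_2$ is $\sqrt2$-Lipschitz. Hence, for every
C-realizable list $\mu$ of the same length, in any order,
\[
\frac{\|\la-\mu\|_2}{\|\la\|_2}\ge
\frac{\|\la_-\|_2-\|\la_+\|_2}{\sqrt2\,\|\la\|_2}
\longrightarrow\frac{2-\sqrt2}{\sqrt{12}}>\frac16\qquad(q\to\infty).
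\]
\end{example}

\section{Concluding remarks}\label{sec6}

Up to an additive error $\ep\|\la\|_2$, the least squares SNIEP of any order
reduces to the trace condition and one problem whose order depends only on
$\ep$. For fixed $\ep$, a point within this error of the global minimum can be
found in $O(n\log n)$ real arithmetic operations. The reduction extends to the
Schatten norms with $1<p<3$, and the third power sum rules it out for $p\ge3$.

The main open question is the dependence on $\ep$. In the Frobenius norm, the
number of eigenvalues that must be kept lies between a constant multiple of
$\ep^{-6}$ and a tower of height $O(\ep^{-2})$. We do not know whether a
polynomial in $1/\ep$ suffices.

\end{document}
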